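\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Exact rate conversion of quantized signals and its cost in distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Resampling and requantization degrade a digitized signal, and the degradation can accumulate when they are repeated. The least distortion that can be maintained through arbitrarily many conversions is characterized for every mixing stationary source with continuous paths. The conversions involve finitely many rates, finite alphabets and arbitrary clock phases, and the devices may have any amount of memory. The limit is approached by time-invariant quantizers for which conversion is exact: the converted sequence is the one that direct digitization would have produced. For band-limited mixing sources with finite differential entropy rate, Nyquist sampling, and equally spaced levels with step $\Delta\to0$, the least mean-square error is $[1/12+1/(2\pi e)+o(1)]\Delta^2$, which is 2.31~dB above that of plain rounding. This value is attained with exact conversion among all rates at or above the Nyquist rate. For Gaussian signals with flat spectrum, a one-bit quantizer with the same property can reproduce the sign of the signal with probability at least $5/6-\eps$, for any $\eps>0$. The quantizers are obtained by random coding.
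\end{abstract}

\begin{keyword}
quantization, rate conversion, generation loss, rate-distortion theory
\end{keyword}

\maketitle

\section{INTRODUCTION}
\label{intro}

The samples of a band-limited signal, taken at or above the Nyquist rate, determine its samples on any other grid. The choice of the sampling clock is therefore reversible, and a sequence can be delayed or brought to another such rate any number of times without loss~\cite{schafer}.

Ordinary quantization destroys this property. If a digitized sequence is interpolated and quantized again, the result differs from what a digitizer running on the new clock would have recorded. Lanucara and Borghi evaluated this degradation for Gaussian signals with flat spectrum, first for one-bit quantization~\cite{LB1} and then, by an approximate analysis, for antisymmetric quantization functions with several levels~\cite{LB2}. Their results concern a single conversion, made by sinc interpolation between two memoryless quantizers. In Ref.~\cite{LB2} they state the need for theoretical bounds on the degradation, and they point to three further problems: other classes of signals, the limit of dense quantization, and the conversion of streams that different antennas have recorded in different formats.

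We ask how much of the degradation is unavoidable when the digitizer and the converters can be designed freely. Every sequence must still be an ordinary digital signal, in which each level approximates the signal at the corresponding instant. Without this requirement one could just pass a compressed file from stage to stage.

Theorem~\ref{main} answers the question for mixing stationary sources and finitely many formats. It characterizes the distortions that can be maintained through arbitrarily many conversions. It also shows that they are approached by quantizers for which conversion is \emph{exact}, in the sense that the converted value always equals the directly digitized one. The bivariate distribution studied in Ref.~\cite{LB2} is then diagonal for every delay.

Theorem~\ref{dense} evaluates the limit for band-limited mixing sources with finite differential entropy rate, sampled at the Nyquist rate, with equally spaced levels of small step $\Delta$. The least mean-square error is asymptotically $\kappa\Delta^2$, where
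\begin{equation}
\kappa=\frac1{12}+\frac1{2\pi e}=0.14188\ldots
\label{kappa}
\end{equation}
The constant depends neither on the shape of the spectrum nor on the statistics. For comparison, the usual additive-noise model gives $\Delta^2/6$ after one conventional conversion, and adds $\Delta^2/12$ for each further one. Theorem~\ref{coarse} gives explicit achievable distortions for the signals and the coarse quantization schemes of Ref.~\cite{LB2}.

The limits of a single analogue-to-digital conversion are studied in Ref.~\cite{kipnis}. Invariance under repeated use of the \emph{same} sampler or codec is considered in Refs.~\cite{martinez,haim}. Two earlier ideas are closer to our analysis. The first is the semantic coding of Willems and Kalker~\cite{willems}, in which a sequence must resemble a discrete memoryless source and also carry a description of it. The balance between entropy and information in Eq.~(\ref{balance}) below is of that kind, but there is no change of clock in their setting. The second is due to Rudolph~\cite{rudolph}, who represented ergodic flows of finite entropy by two-valued waveforms that are determined by sufficiently dense samples (see also Ref.~\cite{burguet}). His waveforms are not required to resemble the signal, and we use his representation only to place synchronization markers. To our knowledge, neither the distortion limit under changes of clock nor its dense limit~(\ref{kappa}) has been obtained before.

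\section{PRELIMINARIES}
\label{prelim}

Let $X$ be a real stationary process with continuous paths, with $X(0)$ not almost surely constant, and let $S_tX=X(t+\cdot)$. We assume throughout that $X$ is \emph{mixing}, i.e.,
\[
\Pr\{X\in B,\ S_tX\in B'\}\to\Pr\{X\in B\}\Pr\{X\in B'\}\qquad(t\to\infty)
\]
for all Borel sets of paths $B,B'$. Gaussian processes with a spectral density are mixing. Under our assumptions almost no path is periodic or constant. Expected values are written $\av{\cdot}$ and logarithms are natural. The symbols $H$, $h$ and $I$ denote entropy, differential entropy and mutual information, whose elementary properties~\cite{cover} are used freely.

We are given $J$ \emph{formats}. Format $j$ has a sampling period $T_j$, a finite alphabet $A_j$ with at least two letters, and a Borel distortion function $d_j(x,a)\ge0$. We put $d_*(x)=\max_{j,a}d_j(x,a)$ and assume that $D_*=\av{d_*(X(0))}$ is finite. The main examples are the squared error and the indicator of $a\ne f(x)$, where $f$ is a quantization function.

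\emph{Cascades.} Fix a duration $L$. A clock is a pair $c=(j,\theta)$ with $0\le\theta<T_j$. Its instants are the points of $\theta+T_j\mathbb Z$ in $[0,L)$. A record $U$ on this clock assigns a letter of $A_j$ to each instant, and its distortion is
\begin{equation}
\frac{T_j}{L}\sum_t\av{d_j(X(t),U(t))},
\label{recdist}
\end{equation}
the sum running over the instants. A cascade with $n$ stages consists of Borel maps which produce, for any clocks $c_1,\dots,c_n$, records
\[
U_1=F_1(X,c_1,\omega_1),\qquad U_i=F_i(U_{i-1},c_1,\dots,c_i,\omega_i)
\]
on those clocks. The $\omega_i$ are uniform random variables, independent of each other and of $X$. A stage may thus be nonlinear, time-varying and randomized. It knows its own clock and the earlier ones, but not the later ones.

We call $(D_1,\dots,D_J)$ \emph{sustainable} if, for every $n$ and $\eps>0$, there are $n$-stage cascades with arbitrarily large $L$ in which every record of format $j$ has distortion at most $D_j+\eps$, whatever the clocks.

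\emph{Exact quantizers.} A quantizer is a family of Borel maps $q_j$ from paths to $A_j$. Its output in format $j$ at time $t$ is $Q_j(t)=q_j(S_tX)$, and its distortion is $\av{d_j(X(0),Q_j(0))}$. Memoryless quantization is the case $Q_j(t)=f_j(X(t))$. Given nonempty sets of periods $\mathcal T_j$, we call the quantizer \emph{exact} for these periods if, for all $j,j'$ and $T\in\mathcal T_j$, there is a Borel map $C_{j,j',T}$ such that
\begin{equation}
Q_{j'}(\theta+t)=C_{j,j',T}\bigl(t,\{Q_j(\theta+kT)\}_{k\in\mathbb Z}\bigr)
\qquad\text{for all }\theta,t\in\mathbb R.
\label{exact}
\end{equation}
All these identities must hold on one shift-invariant set of paths of probability one. Note that the converter is not told the phase $\theta$.

\emph{Test processes.} A test process is a jointly measurable process $V=(V_1,\dots,V_J)$, with $V_j(t)\in A_j$, such that $(X,V)$ is stationary. It need not be a function of $X$. We define, per unit time,
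\begin{align}
H_T(V_j)&=\lim_{n\to\infty}\frac1{nT}\,H\bigl(V_j(T),\dots,V_j(nT)\bigr),\label{HT}\\
\mathcal I(X;V)&=\sup_{\delta>0}\ \lim_{n\to\infty}\frac1{n\delta}\,I\bigl(X;V(\delta),\dots,V(n\delta)\bigr).
\end{align}
The limits exist because the entropy and the conditional entropy given $X$ are subadditive. For the same reason the limit in Eq.~(\ref{HT}) is an infimum.

A test process is continuous in probability. Indeed, $\Pr\{V(s)\ne V(0)\}$ is the expected measure of $\{t\in[0,1]:V(t+s)\ne V(t)\}$, and translation is continuous in $L^1$. This has a consequence that we call the \emph{window property}. Suppose that every $V(s)$, for $s$ in a compact interval, is almost surely a function of a random sequence $\{z_k\}$. Then for each $\eta>0$ there are an integer $w$ and rules, piecewise constant in $s$, that guess $V(s)$ from $z_{-w},\dots,z_w$ with error probability at most $\eta$. To see this, apply martingale convergence at the points of a fine finite net of the interval.

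Finally, we call $X$ \emph{band-limited} (BL) if it has finite variance and spectrum in $[-1/2,1/2]$, so that the Nyquist period is 1. By mixing there are no spectral atoms at $\pm1/2$. Hence $X(t)=\sum_kX(k)\sinc(t-k)$ in mean square, with symmetric summation and $\sinc t=\sin(\pi t)/(\pi t)$. The differential entropy rate is
\[
\bar h(X)=\lim_{n\to\infty}\frac1n\,h\bigl(X(1),\dots,X(n)\bigr).
\]
For a Gaussian process it is finite exactly when the logarithm of the spectral density is integrable over the band.

\section{THEORETICAL ANALYSIS}
\label{analysis}

\begin{theorem}
\label{main}
For a mixing source and formats as in Sec.~\ref{prelim}, the following statements are equivalent.
\begin{enumerate}
\item[(a)] $(D_1,\dots,D_J)$ is sustainable.
\item[(b)] For every $\eps>0$ there is a test process such that, for all $j$, we have $\av{d_j(X(0),V_j(0))}\le D_j+\eps$ and
\begin{equation}
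\mathcal I(X;V)\le H_{T_j}(V_j)+\eps.
\label{balance}
\end{equation}
\item[(c)] For every $\eps>0$ there is a quantizer, exact for the periods $T_j$, with distortions at most $D_j+\eps$.
\end{enumerate}
\end{theorem}

Equation~(\ref{balance}) says that the samples in each format have enough entropy to hold all that the waveforms reveal about the signal. The implication (b)$\Rightarrow$(c) is contained in the next statement, which also allows a continuum of rates.

\begin{proposition}
\label{construction}
Let $\mathcal T_j$ be nonempty subsets of $[T_-,T_+]\subset(0,\infty)$, and let $\eps>0$. Suppose that a test process satisfies $\mathcal I(X;V)\le H_T(V_j)+\eps$ for all $j$ and all $T\in\mathcal T_j$. Then there is a quantizer, exact for these periods, with distortions at most
\[
\av{d_j(X(0),V_j(0))}+(6+7T_+D_*)\,\eps .
\]
\end{proposition}

We need two lemmas, which are derived in the appendices. The first is a uniform ergodic theorem of Wiener--Wintner type~\cite{ww}. The second follows from Rudolph's theorem.

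\begin{lemma}
\label{arcs}
Let $\{Z_i\}$ be a bounded, stationary, mixing sequence with zero mean. Almost surely,
$n^{-1}\sum_{i=0}^{n-1}Z_i\,\mathbf 1_B(\beta+i\alpha)\to0$
uniformly over $\alpha,\beta\in\mathbb R/\mathbb Z$ and over all arcs $B$ of $\mathbb R/\mathbb Z$.
\end{lemma}

\begin{lemma}
\label{markers}
Let $p_1,p_2>0$ have irrational ratio. On an invariant Borel set of paths of probability one, there is a Borel choice of a set $\mathcal M(X)\subset\mathbb R$, unbounded in both directions, with $\mathcal M(S_tX)=\mathcal M(X)-t$. Its consecutive points are at distance $p_1$ or $p_2$, and each of the two distances occurs in arbitrarily long runs.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{construction}]
We build a codebook of waveforms that every admissible grid can tell apart, and insert them between markers from which the phase of the grid can be recovered. Fix distinct letters $a_j,b_j\in A_j$, and write $a=(a_1,\dots,a_J)$, $b=(b_1,\dots,b_J)$ and $D_j^V=\av{d_j(X(0),V_j(0))}$.

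\emph{Step 1: a random segment.} By continuity in probability and Fano's inequality, there is $\delta>0$ such that, for $|t-t'|\le\delta$ and all $j$,
\[
H\bigl(V_j(t)\mid V_j(t')\bigr)\le\eps T_-/2,\qquad
\av{d_j(X(t),V_j(t'))}\le D_j^V+\eps .
\]
Put $H_*=T_-^{-1}\max_j\log|A_j|$. Choose a multiple $\ell_0\ge\max(1,T_+)$ of $\delta$ so large that $\eps\ell_0\ge H_*T_++4$ and
\[
I_0:=I\bigl(X;\{V(k\delta)\}_{0\le k\delta<\ell_0}\bigr)\le\ell_0\,[\mathcal I(X;V)+\eps].
\]
Let $r=\lceil6\eps\ell_0\rceil$ and $\ell=\ell_0+(r+2)T_+$. We define a random step function $W$ on $[0,\ell)$, called a segment. It consists, in order, of the following cells, each closed on the left and open on the right:
\begin{itemize}
\item one cell of length $T_+$ with value $b$;
\item the body, made of $\ell_0/\delta$ cells of length $\delta$, each carrying the value of $V$ at its left endpoint;
\item $r$ cells of length $T_+$, each carrying $a$ or $b$ according to an independent fair coin;
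\item one cell of length $T_+$ with value $b$.
\end{itemize}
The segment takes finitely many values, and $I(X;W)=I_0$. Define the cost $\Phi_j(X,w)=\int_0^\ell d_j(X(t),w_j(t))\,dt$. Since $r+2\le7\eps\ell_0$,
\begin{equation}
\Gamma_j:=\av{\Phi_j(X,W)}\le\ell\,[D_j^V+(1+7T_+D_*)\eps].
\label{segcost}
\end{equation}

An admissible grid is a triple $(j,T,\theta)$ with $T\in\mathcal T_j$ and $0\le\theta<T$. It reads component $j$ at the points of $\theta+T\mathbb Z$. Its \emph{pattern} $\sigma$ on a segment consists of $j$ and the set of cells that contain one of these points. We write $W^\sigma$ for the values that are read. There are finitely many patterns.

The number of grid points in the body lies between $\ell_0/T-1$ and $2\ell_0/T_-$. The values of $V_j$ at these points have entropy at least $(\ell_0-T)H_T(V_j)$, which is at least $I_0-2\eps\ell_0-H_*T_+$. Replacing them by the values of $W_j$ loses at most $\eps\ell_0$. All $r$ coins are read, and they add $r\log2\ge4\eps\ell_0$. Therefore
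\begin{equation}
H(W^\sigma)\ge I_0+4
\label{margin}
\end{equation}
for every pattern of an admissible grid.

\emph{Step 2: good words.} Choose a finite-valued Borel function $\xi=\xi(X)$ and numbers $\bar\Phi_j(\xi,w)\ge0$ such that
\[
E(X):=\max_{j,w}\bigl|\Phi_j(X,w)-\bar\Phi_j(\xi(X),w)\bigr|
\]
has mean at most $\eps$. Let $P(w)$ be the law of $W$ and $P(w\mid\xi)$ its conditional law. Put $\xi_i=\xi(S_{i\ell}X)$.

A \emph{word} $(w^0,\dots,w^{n-1})$ is a concatenation of $n$ possible values of $W$. It is a waveform of duration $L=n\ell$. An admissible grid has a sequence of patterns $\sigma_0,\dots,\sigma_{n-1}$ on its segments. For given $j$, this sequence is determined by the position of $(T,\theta)$ relative to the $O(n^2)$ lines on which some $\theta+kT$ equals a cell endpoint. Hence there are only $O(n^4)$ such sequences. Here and below, constants may depend on everything except $n$.

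Given $\xi_0,\dots,\xi_{n-1}$, call a word \emph{good} if
\begin{align}
\sum_i\bar\Phi_j(\xi_i,w^i)&\le n(\Gamma_j+2\eps)\quad\text{for all }j,\label{G1}\\
\prod_iP(w^i\mid\xi_i)&\le e^{n(I_0+1)}\prod_iP(w^i),\label{G2}\\
\prod_i\Pr\{W^{\sigma_i}=(w^i)^{\sigma_i}\}&\le e^{-n(I_0+3)}\quad\text{for every admissible grid}.\label{G3}
\end{align}
Given $X$, draw the $w^i$ independently from the laws $P(\cdot\mid\xi_i)$. We claim that the resulting word is good with probability tending to one. The pairs $(\xi_i,w^i)$ form an ergodic sequence, and $I(\xi;W)\le I_0$. Thus Eqs.~(\ref{G1}) and~(\ref{G2}) follow from the ergodic theorem.

For Eq.~(\ref{G3}), define
\[
\gamma(x,\sigma)=-\sum_wP(w\mid\xi=x)\,\log\Pr\{W^\sigma=w^\sigma\},
\]
so that $\av{\gamma(\xi,\sigma)}=H(W^\sigma)$. For fixed $j$ and $T$, the pattern $\sigma_i$ is a function of $(\theta-i\ell)/T$ modulo 1. This function is constant on each of a number of arcs that does not exceed the number of cell endpoints in a segment. Apply Lemma~\ref{arcs} to $Z_i=\gamma(\xi_i,\sigma)-H(W^\sigma)$, for each $\sigma$. Together with Eq.~(\ref{margin}), it gives
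\[
\frac1n\sum_i\gamma(\xi_i,\sigma_i)\ge I_0+4-o(1)
\]
almost surely, uniformly over the grids. Given $X$, minus the logarithm of the product in Eq.~(\ref{G3}) is a sum of independent bounded terms with means $\gamma(\xi_i,\sigma_i)$. By Hoeffding's inequality it falls more than $n/2$ below its mean with exponentially small probability. A union bound over the $O(n^4)$ pattern sequences proves the claim.

\emph{Step 3: the codebook.} Let $p$ be the probability of the set of good words under the product law $\prod_iP(w^i)$. By the claim and Eq.~(\ref{G2}), we have $p\ge\frac12e^{-n(I_0+1)}$ for a set of sequences $\{\xi_i\}$ whose probability tends to one. Fix such a sequence, and draw $M=\lceil e^{n(I_0+2)}\rceil$ independent words from the product law. The probability that none is good is at most $\exp(-e^n/2)$.

Call two entries of this list \emph{twins} if some admissible grid reads the same samples from both. By Eq.~(\ref{G3}), a random word is a twin of a given good word with probability at most $\beta_n=O(n^4)\,e^{-n(I_0+3)}$. For $m'\ne m$, the probability that entry $m$ is the first good one and that entry $m'$ is its twin is at most $p\,\beta_n(1-p)^{\max(m-2,0)}$. The sum over $m$ and $m'$ is at most $2M\beta_n$, which tends to zero.

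Averaging over $X$, we can fix a list that contains a good entry without twins with probability $1-o(1)$. Delete all entries that have twins. \emph{Any two of the remaining codewords are distinguished by every admissible grid.} Let $\mathbf w(X)$ be the first good codeword, or the first codeword if none is good.

Put $p_1=L+\ell+3T_+$, and choose $p_2\in[p_1+3T_+,p_1+4T_+]$ with $p_2/p_1$ irrational. A \emph{frame} consists of $\mathbf w(X)$ followed by the value $a$, up to a total length $p_1$ or $p_2$. Its integrated distortion in format $j$ is at most $n(\Gamma_j+2\eps)+R(X)$, where
\[
R(X)=\sum_{i=0}^{n-1}E(S_{i\ell}X)
+n\,(\max\bar\Phi)\,\mathbf 1\{\text{no good codeword}\}
+\int_L^{p_2}d_*(X(t))\,dt .
\]
Since $p_2-L$ is bounded, we can fix $n$ so large that $\av{R(X)}\le2n\eps$.

\emph{Step 4: the quantizer.} Take $\mathcal M$ from Lemma~\ref{markers}. Its mean number of points per unit time is some $\nu\le1/L$. For a fixed $s\ge0$, start a frame at each marker $\tau\in\mathcal M+s$: write $\mathbf w(S_\tau X)$ on $[\tau,\tau+L)$, and then $a$ until the next marker. This rule commutes with time shifts, so it defines a quantizer.

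By stationarity, its distortion equals the expected total cost of the frames that start in $[0,1)$. This is at most $(\Gamma_j+2\eps)/\ell+\Psi(s)$, where $\Psi(s)$ is the expected sum of $R(S_\tau X)$ over those frames. Fubini's theorem, stationarity and the ergodic theorem give
\[
\frac1z\int_0^z\Psi(s)\,ds
=\av{R(X)\,\frac{\#(\mathcal M\cap[-z,0])}{z}}
\ \longrightarrow\ \nu\av{R(X)}\le2\eps
\]
as $z\to\infty$, the ratio inside the average being bounded. Choose $s$ with $\Psi(s)\le3\eps$. Equation~(\ref{segcost}) now gives the stated distortion.

\emph{Step 5: the converter.} Suppose that the samples $Q_j(\theta+kT)$ are given, with $T\in\mathcal T_j$, and measure time from $\theta$. Every cell of length $T_+$ contains a sample. A run of the letter $a_j$ inside a codeword therefore lies within one segment, and has fewer than $\ell/T+1$ samples. The samples in the final part of a frame of length $p_i$ form a maximal run, whose length differs from $(p_i-L)/T$ by less than one. By the choice of $p_1$ and $p_2$, these three ranges of run lengths are disjoint.

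Number the markers $\tau_m$ in increasing order, with $\tau_0\le0<\tau_1$. The runs reveal all the indices $k_m=\lceil\tau_m/T\rceil$ and the lengths of all the frames. They thus reveal every difference $\tau_m-\tau_0$ exactly. At least one of $p_1/T$ and $p_2/T$ is irrational, and both lengths occur in arbitrarily long runs. Hence the $\tau_m$ are dense modulo $T$, and
\[
\tau_0=\inf_m\,\{k_mT-(\tau_m-\tau_0)\}.
\]
The converter now knows all the markers, and so the position of the grid in every frame. By Step 3 the samples identify each codeword. This determines all the waveforms $Q_{j'}$ at all times, and proves Eq.~(\ref{exact}).
\end{proof}

For given $T$, $\theta$ and $t$, this converter almost surely needs only finitely many input samples. Indeed, finitely many markers confine $\tau_0$ to an arbitrarily short interval. This fixes the output unless the output instant or an input instant is a cell endpoint, an event of probability zero.

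\begin{proof}[Proof of Theorem~\ref{main}]
Two implications remain.

(a)$\Rightarrow$(b). The idea is that a long cascade must contain a stage at which no choice of clock destroys much information. For $L\ge\max_jT_j$, every record has entropy at most $KL$, where $K=2\max_jT_j^{-1}\log|A_j|$. Take a cascade with $n>K/\eps+1$ stages and distortions at most $D_j+\eps$. Choose $c_1$ arbitrarily. As long as some next clock gives $I(X;U_{i+1})<I(X;U_i)-\eps L$, choose such a clock. This procedure stops at a stage $i<n$.

Write $U=U_i$, and let $U^c$ be the next record when the next clock is $c$. Since $X\to U\to U^c$ is a Markov chain,
\begin{equation}
I(X;U\mid U^c)=I(X;U)-I(X;U^c)\le\eps L\qquad\text{for every }c.
\label{stable}
\end{equation}
For each $j$, a time $t\in[0,L)$ is an instant of exactly one clock $c=(j,\theta)$. Put $v_j(t)=U^c(t)$, using the same $\omega_{i+1}$ for all $c$. Averaging Eq.~(\ref{recdist}) over $\theta$ shows that the time-averaged distortion of $v_j$ is at most $D_j+\eps$.

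Let $\zeta$ be uniform on $[0,L)$ and independent of $X$. For each integer $m$, apply this construction to $S_{mL-\zeta}X$ with fresh randomization, and place the resulting waveforms on the block $[mL-\zeta,(m+1)L-\zeta)$. We obtain a test process $V$ with the required distortions.

Fix $j$. Let $U_{(m)}$ be the record $U$ of block $m$, and let $U'_{(m)}$ be the record formed by the values $V_j(kT_j)$ in that block. Let $\mathbf U$ and $\mathbf U'$ collect these records for $0\le m\le N$. Given $(X,\zeta)$, the pairs $(U_{(m)},U'_{(m)})$ are independent. Hence, by Eq.~(\ref{stable}),
\[
I(X;\mathbf U\mid\mathbf U',\zeta)\le\sum_{m=0}^NI(X;U_{(m)}\mid U'_{(m)},\zeta)\le(N+1)\eps L.
\]
On $[0,NL)$, the process $V$ is a function of $(\mathbf U,\zeta)$ and of independent randomization. The information that any set of its values on this interval carries about $X$ is therefore at most
\[
I(X;\mathbf U\mid\zeta)\le H(\mathbf U'\mid\zeta)+(N+1)\eps L.
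\]
Moreover, $H(\mathbf U'\mid\zeta)$ is at most the entropy of the samples $V_j(kT_j)$ in $[-L,(N+1)L]$. Dividing by $NL$ and letting $N\to\infty$ gives Eq.~(\ref{balance}).

(c)$\Rightarrow$(a). We truncate the exact converters. Fix $n$ and $\eta_n=\eta>0$. For $i=n,\dots,2$, the window property gives $w_i$ such that, for all $j,j'$ and $0\le s\le T_j$, the value $Q_{j'}(s)$ can be guessed from $\{Q_j(kT_j)\}_{|k|\le w_i}$ with error probability at most $\eta_i$. Then set $\eta_{i-1}=\eta_i/(4w_i+2)$.

Let the first stage record the output of the quantizer. Let stage $i$ apply the rules for $\eta_i$, and write an arbitrary letter when its window leaves $[0,L)$. By induction, each letter of $U_i$ differs from the output of the quantizer with probability at most $2\eta_i\le2\eta$, apart from a number of instants that is bounded independently of $L$ and of the clocks. Since $d_*(X(0))$ is integrable, the excess distortion is arbitrarily small when $\eta$ is small and $L$ is large.
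\end{proof}

\section{THEORETICAL RESULTS FOR DENSE QUANTIZATION}
\label{results}

Let $\Lambda$ be any translate of $\Delta\mathbb Z$, and let $f_\Delta$ denote rounding to the nearest point of $\Lambda$. Let $D(\Delta)$ be the infimum of the sustainable mean-square errors, over single formats with period 1 and with a finite alphabet contained in $\Lambda$.

\begin{theorem}
\label{dense}
Let $X$ be mixing and BL, with $\bar h(X)>-\infty$. Then
\[
\lim_{\Delta\to0}\frac{D(\Delta)}{\Delta^2}=\kappa=\frac1{12}+\frac1{2\pi e}.
\]
More precisely, the following statements hold as $\Delta\to0$.
\begin{enumerate}
\item[(i)] There are quantizers with finitely many levels in $\Lambda$, exact for all periods $0<T\le1$, whose mean-square error is at most $[\kappa+o(1)]\Delta^2$.
\item[(ii)] For each $\Delta$, let $u=\{u_k\}$ be a $\Lambda$-valued sequence such that $(X,u)$ is stationary under integer shifts, and suppose that $\av{[u_0-X(0)]^2}\to0$. Let $v(t)\in\Lambda$ be any Borel function of $(u,t)$. Then
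\[
\int_0^1\av{[X(t)-v(t)]^2}dt\ge[\kappa-o(1)]\,\Delta^2.
\]
\end{enumerate}
\end{theorem}

Part (ii) concerns one conversion with a uniformly distributed delay. In this limit, therefore, unlimited exact conversion costs no more than the best single conversion. The two terms of $\kappa$ are separately familiar as the high-resolution constants of scalar quantization and of Shannon's bound~\cite{gish}.

Our test processes are obtained by adding noise to the signal and quantizing the sum. The next lemma, derived in the last appendix, bounds the two sides of Eq.~(\ref{balance}) for such processes.

\begin{lemma}
\label{rates}
Let $X$ be BL and put $Y=\rho X+N$, where $\rho$ is a constant and $N$ is an independent zero-mean Gaussian process with covariance $s^2\sinc t$, $s>0$. For every Borel function $f$ with finitely many values,
\begin{equation}
\mathcal I(X;f(Y))\le\bar h(Y)-\tfrac12\log(2\pi es^2).
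\label{infobound}
\end{equation}
For every $0<T\le1$,
\begin{equation}
H_T(f_\Delta(Y))\ge\bar h(Y)-\log\Delta.
\label{entbound}
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{dense}]
(i) Take $\rho=1$ and $s^2=(1+\Delta)\Delta^2/(2\pi e)$, and put $V^0=f_\Delta(Y)$. Since $X(0)$ has a density, $X(0)/\Delta$ modulo 1 converges to the uniform law in total variation. Given $N(0)$, the rounding error $[V^0(0)-Y(0)]/\Delta$ therefore converges to the uniform law on $[-1/2,1/2]$, uniformly in the value of $N(0)$. Hence
\[
\av{[V^0(0)-X(0)]^2}=s^2+\Delta^2/12+o(\Delta^2)=[\kappa+o(1)]\Delta^2.
\]
Let $V$ be obtained by clipping $V^0$ to a finite range of levels. The variable $V^0(0)$ has finite variance, and so finite entropy. For a wide enough range, clipping changes the mean-square error by at most $\Delta^3$, and $H(V^0(0)\mid V(0))\le\frac14\log(1+\Delta)$. Lemma~\ref{rates} then gives, for $1/2\le T\le1$,
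\[
H_T(V)\ge\bar h(Y)-\log\Delta-\tfrac12\log(1+\Delta)\ge\mathcal I(X;V).
\]
Apply Proposition~\ref{construction} to the periods $[1/2,1]$, with $\eps$ so small that the added distortion is at most $\Delta^3$. Every smaller period has an integer multiple in $[1/2,1]$, so the quantizer is exact for it too.

(ii) Let $\hat X(t)$ be the conditional mean of $X(t)$ given $u$, and put $Z=X-\hat X$ and $D_0=\av{Z(0)^2}$. Let $\mathsf S$ be the unitary operator of the unit shift on $L^2$. Since $X$ is BL with no atoms at $\pm1/2$, we have $X(t)=\mathsf S^tX(0)$, where the fractional power is defined with eigenvalue arguments in $(-\pi,\pi]$. Conditional expectation given $u$ commutes with $\mathsf S$, and hence with $\mathsf S^t$. Thus $Z(t)=\mathsf S^tZ(0)$ and, with derivatives taken in mean square,
\begin{equation}
\av{Z(t)^2}=D_0,\qquad\av{Z'(t)^2}\le\pi^2D_0.
\label{bernstein}
\end{equation}
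By orthogonality,
\begin{equation}
\av{[X(t)-v(t)]^2}\ge D_0+\av{\operatorname{dist}(\hat X(t),\Lambda)^2}.
\label{split}
\end{equation}
We may assume that $D_0\le\Delta^2$, since otherwise there is nothing to prove. We bound the two terms separately.

Let $\bar H$ be the entropy rate of $u$. Let $D_w$ be the mean-square error of the conditional mean of $X(0)$ given $u_{-w},\dots,u_w$, so that $D_w\downarrow D_0$. The Gaussian bound on differential entropy gives
\[
H(u_{1-w},\dots,u_{n+w})\ge h\bigl(X(1),\dots,X(n)\bigr)-\frac n2\log(2\pi eD_w).
\]
Therefore $\bar H\ge\bar h(X)-\frac12\log(2\pi eD_0)$.

Next, let $\tilde u_k$ be obtained by adding to the $u_k$ independent uniform variables on $[-\Delta/2,\Delta/2]$. For each $m$,
\[
\bar H+\log\Delta\le m^{-1}h(\tilde u_1,\dots,\tilde u_m).
\]
As $\Delta\to0$, the vector on the right converges in mean square to $(X(1),\dots,X(m))$. Differential entropy is upper semicontinuous under this convergence, because relative entropy with respect to a Gaussian law is lower semicontinuous. Since $m$ is arbitrary, $\bar H+\log\Delta\le\bar h(X)+o(1)$. The two bounds on $\bar H$ yield
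\begin{equation}
D_0\ge\frac{\Delta^2}{2\pi e}\,[1-o(1)].
\label{first}
\end{equation}

For the second term we show that $\hat X$ moves too fast to stay near the levels. The function $g(y)=\Delta^{-2}\operatorname{dist}(y,\Lambda)^2-1/12$ has period $\Delta$ and zero mean, and $|g|\le1$. It thus has a primitive $G$ with $|G|\le\Delta$. Fix $\eta>0$ and let $\psi(z)=z/(z^2+\eta^2)$. The function $t\mapsto\langle G(\hat X(t))\,\psi(X'(t))\rangle$ is continuously differentiable and has period 1. Integrating its derivative gives
\[
\int_0^1\av{g(\hat X)\,\hat X'\,\psi(X')}dt
=-\int_0^1\av{G(\hat X)\,\psi'(X')\,X''}dt=O(\Delta),
\]
with a constant that depends on $\eta$. By Eq.~(\ref{bernstein}), replacing $\hat X'$ with $X'$ changes the left side by $O(\Delta)$. Since $1-z\psi(z)=\eta^2/(z^2+\eta^2)$, we obtain
\[
\limsup_{\Delta\to0}\left|\int_0^1\av{g(\hat X(t))}dt\right|
\le\av{\frac{\eta^2}{X'(0)^2+\eta^2}}.
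\]
As $\eta\to0$, the right side tends to $\Pr\{X'(0)=0\}$. The bounds $\langle X^{(m)}(0)^2\rangle\le\pi^{2m}\langle X(0)^2\rangle$ show that almost every path is an entire function. Almost no path is constant, so the zeros of $X'$ are isolated, and stationarity gives $\Pr\{X'(0)=0\}=0$. The time average of the last term in Eq.~(\ref{split}) is therefore $[1/12+o(1)]\Delta^2$. Together with Eq.~(\ref{first}), this proves (ii).

Finally, by Theorem~\ref{main}, $D(\Delta)$ is the infimum of the mean-square errors of quantizers with finitely many levels in $\Lambda$ that are exact for the period 1. Part (i) bounds it from above. Part (ii) bounds it from below, on taking $u_k=Q(k)$ and $v(t)=Q(t)$ for any such quantizer with error at most $\Delta^2$.
\end{proof}

\section{COMPARISON WITH MEMORYLESS QUANTIZATION}
\label{comparison}

We now return to the signals of Refs.~\cite{LB1,LB2}. For them every memoryless quantization scheme, however coarse, has an exact counterpart with explicit distortion.

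\begin{theorem}
\label{coarse}
Let $X$ be Gaussian with zero mean and covariance $\sinc t$. Let $f_1,\dots,f_J$ be Borel functions with finitely many values, such that $H_0=\min_jH(f_j(X(0)))$ is positive. Let $(x,y)$ be a pair of standard normal variables with correlation coefficient
\[
\rho=\sqrt{1-e^{-2H_0}}.
\]
For every $\eps>0$ there is a quantizer with alphabets $f_j(\mathbb R)$, exact for all periods $0<T\le1$ in all $J$ formats, with distortions at most $\av{d_j(x,f_j(y))}+\eps$.
\end{theorem}

\begin{proof}
In Lemma~\ref{rates} take $s^2=1-\rho^2$, so that $Y$ has the same law as $X$, and put $V_j=f_j(Y)$. Equation~(\ref{infobound}) gives $\mathcal I(X;V)\le-\frac12\log(1-\rho^2)=H_0$.

We use the following form of the Brascamp--Lieb inequality~\cite[Theorem~1(i)]{chen}. If jointly Gaussian standard variables $y_k$ have a covariance matrix of norm at most $p$, then $\av{\prod_kg_k(y_k)}\le\prod_k\av{g_k(y_k)^p}^{1/p}$ for all measurable $g_k\ge0$. For $y_k=Y(kT)$ and $T\le1$ we may take $p=1/T$, because
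\[
\int_{-1/2}^{1/2}\Bigl|\sum_kz_ke^{2\pi\mathrm ikT\nu}\Bigr|^2d\nu\le\frac1T\sum_k|z_k|^2.
\]
Choosing indicator functions gives
\[
\Pr\{V_j(kT)=\alpha_k,\ 1\le k\le n\}\le\prod_{k=1}^n\Pr\{V_j(0)=\alpha_k\}^T.
\]
On taking logarithms and averaging, we find $H_T(V_j)\ge H(V_j(0))\ge H_0$. Proposition~\ref{construction} therefore applies to the periods $[1/2,1]$ with arbitrarily small $\eps$. Smaller periods follow by subsampling.
\end{proof}

For the one-bit quantizer, $H_0=\log2$ and $\rho=\sqrt3/2$. The signs of $x$ and $y$ differ with probability $\pi^{-1}\arccos\rho=1/6$. There is thus a one-bit quantizer whose output equals the sign of the signal with probability at least $5/6-\eps$, at any instant and after any number of conversions among rates at or above the Nyquist rate.

Consider next one of the quantization functions $f$ of Max~\cite{max}, which are the examples treated in Ref.~\cite{LB2}. Its levels are centroids, so that $\av{yf(y)}=\av{f(y)^2}=:\eta_f$. This number is the efficiency of $f$, i.e., the squared correlation coefficient between its input and its output. Since
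\[
\av{[x-\rho f(y)]^2}=1-\rho^2\eta_f,
\]
Theorem~\ref{coarse}, applied to $\rho f$, gives an exact quantizer with mean-square error at most $1-\rho^2\eta_f+\eps$. Its efficiency is then at least $\rho^2\eta_f-\eps$.

Shannon's bound $1-\eta_f\ge e^{-2H_0}$ implies $\rho^2\ge\eta_f$. Hence $\rho^2\eta_f$ is never below $\eta_f^2$, the customary product estimate of the efficiency after one conventional conversion. Table~\ref{tab} gives the values.

\begin{table}[!ht]
\centering
\begin{tabular}{c|c|c|c|c}
\hline
Levels & $H_0$ (bits) & $\eta_f$ & $\eta_f^2$ & $\rho^2\eta_f$\\
\hline
2 & 1.000 & 0.637 & 0.405 & 0.477\\
4 & 1.911 & 0.883 & 0.779 & 0.820\\
6 & 2.443 & 0.942 & 0.887 & 0.910\\
8 & 2.825 & 0.965 & 0.932 & 0.946\\
\hline
\end{tabular}
\caption{Efficiency of memoryless quantization without conversion ($\eta_f$), its product estimate after one conversion ($\eta_f^2$), and the efficiency that exact quantizers can approach for any number of conversions ($\rho^2\eta_f$). Entries are computed from the tables of Ref.~\cite{max} and rounded.}
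\label{tab}
\end{table}

\section{AN APPLICATION TO INTERFEROMETRY}
\label{application}

Suppose that two antennas receive $X_1$ and $X_2=rX_1+\sqrt{1-r^2}\,X_0$, where $0\le r\le1$ and $X_0,X_1$ are independent copies of the process of Theorem~\ref{coarse}. Both use the same exact quantizer, but each has its own format, phase and rate, the rate being at least the Nyquist rate. By Eq.~(\ref{exact}), conversion to a common format and clock gives the same sequences that would have been recorded on that clock. The additional decorrelation due to conversion, whose study is proposed at the end of Ref.~\cite{LB2}, is then zero.

The decorrelation due to the quantizer itself can also be bounded. Let $q$ be the map for the common format, let $D$ be its mean-square error, and let $q^{(k)}$ be its component in the $k$th Wiener chaos. Mehler's formula~\cite{janson} gives
\[
\operatorname{Cov}\bigl(q(X_1),q(X_2)\bigr)=\sum_{k\ge1}r^k\av{(q^{(k)})^2}\ge r\av{X_1(0)\,q(X_1)}^2 .
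\]
The correlation coefficient of simultaneous samples of the two streams is therefore at least $r(1-D)$. With two-bit recording at both antennas it can be made at least $0.82\,r$. If one antenna records one bit and the other two bits, then $\rho^2=3/4$, and conversion to the two-bit format can give at least $0.66\,r$.

\section{CONCLUSIONS}
\label{conclusions}

For a mixing source, the degradation caused by resampling and requantization need not accumulate. A suitable quantizer incurs a fixed distortion at digitization, after which every conversion is exact. For finitely many formats, no other design maintains a lower distortion through arbitrarily long cascades. For BL sources with finite differential entropy rate, Nyquist sampling and dense equally spaced levels, the cost relative to plain rounding is a factor $1+6/(\pi e)$ in mean-square error.

These results are limits in the sense of Shannon. The quantizers have long memory and are obtained by random coding, and we give no bound on their delay or complexity. They must be used from the first digitization, so they do not repair data already recorded by a memoryless quantizer. For coarse alphabets, Theorem~\ref{coarse} gives achievable values that we do not claim to be optimal. Finding the one-bit optimum amounts to solving the variational problem in Theorem~\ref{main}(b).

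\appendix

\section{Derivation of Lemma~\ref{arcs}}

Assume that $|Z_i|\le1$, fix an integer $K$, and put $g_i=\mathbf 1_B(\beta+i\alpha)$. By Dirichlet's theorem there is $1\le m\le K^2$ such that $m\alpha$ is within $K^{-2}$ of an integer. Along each residue class modulo $m$, the point $\beta+i\alpha$ moves around the circle in one direction, by at most $K^{-2}$ per step. Hence the number of $i<n$ with $g_{i+m}\ne g_i$ is at most $2n/K^2+O(1)$, where $O(1)$ depends only on $K$.

It follows that $g_i=g_{i+m}=\dots=g_{i+(K-1)m}$ for all but $2n/K+O(1)$ indices $i<n$. Put $\bar Z_{m,i}=K^{-1}\sum_{k=0}^{K-1}Z_{i+km}$. Averaging the sum over the shifts $0,m,\dots,(K-1)m$ gives
\[
\left|\frac1n\sum_{i<n}Z_ig_i\right|\le\max_{m\le K^2}\frac1n\sum_{i<n}|\bar Z_{m,i}|+\frac2K+O(1/n).
\]
The right side does not depend on $\alpha$, $\beta$ or $B$. By the ergodic theorem it converges almost surely to $\max_{m\le K^2}\langle|\bar Z_{m,0}|\rangle+2/K$. Finally, for every $m\ge1$,
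\[
\av{\bar Z_{m,0}^2}\le\frac2K\sum_{k=0}^{K-1}\ \sup_{i\ge k}|\av{Z_0Z_i}|,
\]
which tends to zero as $K\to\infty$ by mixing.

\section{Derivation of Lemma~\ref{markers}}

Rudolph's theorem~\cite{rudolph}, in the Borel form proved by Slutsky~\cite{slutsky}, states the following. Given two positive numbers with irrational ratio, every Borel flow without periodic or fixed points has a Borel cross section, unbounded in both directions on each orbit, whose consecutive points are at one of these two distances. We apply it to the shift on nonperiodic paths, with distances $2p_1+p_2$ and $p_1+2p_2$.

The law of $X$ induces on the cross section a nonatomic probability measure, which is invariant and ergodic for the return map $\mathsf R$. For each $k\ge1$, choose a subset $B_k$ of measure $2^{-k-1}/k$. Remove from the section all the sets $\mathsf R^iB_k$ with $0\le i<k$. The remainder has measure at least $1/2$.

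Almost every orbit visits the remainder infinitely often in both directions, and visits every $B_k$. For each $k$ it thus has a gap formed by at least $k$ of the original gaps. Every gap has length $m_1p_1+m_2p_2$ for unique integers $m_1,m_2$, and both are at least the number of original gaps that it contains. Subdivide it into $m_1$ intervals of length $p_1$ followed by $m_2$ intervals of length $p_2$. The endpoints form the required set $\mathcal M$.

\section{Derivation of Lemma~\ref{rates}}

\emph{Equation~(\ref{infobound}).} Put $V=f(Y)$. The integer samples of $Y$ determine $Y(t)$. By the window property and Fano's inequality, for each $\eta>0$ there is $w$ such that $H(V(t)\mid\{Y(k)\}_{|k-t|\le w})\le\eta$ for all $t$. Consequently,
\[
I\bigl(X;V(\delta),\dots,V(n\delta)\bigr)\le I\bigl(X;\{Y(k)\}_{-w\le k\le n\delta+w}\bigr)+n\eta.
\]
Given $X$, the $Y(k)$ are independent normal variables with variance $s^2$. The first term on the right, divided by $n\delta$, therefore tends to $\bar h(Y)-\frac12\log(2\pi es^2)$. Since $\eta$ is arbitrary for each $\delta$, the bound follows.

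\emph{Equation~(\ref{entbound}).} The argument adapts Ball's bound for sections of a cube~\cite{ball}. We use the entropic Brascamp--Lieb inequality~\cite[Proposition~3.3]{carlen}. If finitely many unit vectors $\mathbf e_k\in\mathbb R^n$ and weights $c_k\ge0$ satisfy $\sum_kc_k\mathbf e_k\mathbf e_k^{\mathsf T}=\mathrm{Id}$, then
\begin{equation}
h(\mathbf y)\le\sum_kc_k\,h(\mathbf e_k\cdot\mathbf y)
\label{BL}
\end{equation}
for every random vector $\mathbf y$ with finite variance and finite entropy.

Let $\mathbf y=(Y(1),\dots,Y(n))$, which has a bounded density. Put $V=f_\Delta(Y)$ and $\mathbf V=\{V(kT)\}_{0\le kT\le n}$. Let $\mathbf b_k\in\mathbb R^n$ have components $\sinc(kT-m)$, $1\le m\le n$. For $T\le1$, Parseval's identity for the samples of a band-limited function gives
\[
T\sum_{k\in\mathbb Z}\mathbf b_k\mathbf b_k^{\mathsf T}=\mathrm{Id}.
\]
Fix $0<\gamma<1/2$, and call $k$ interior if $\gamma n\le kT\le(1-\gamma)n$. For such $k$ put $\mathbf e_k=\mathbf b_k/|\mathbf b_k|$ and $c_k=T|\mathbf b_k|^2$. As $n\to\infty$ we have $|\mathbf b_k|\to1$ uniformly, so these weights add up to $(1-2\gamma)n+o(n)$. Moreover,
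\begin{equation}
\alpha_n:=\max_{k\ \mathrm{interior}}\av{[\mathbf e_k\cdot\mathbf y-Y(kT)]^2}\to0.
\label{trunc}
\end{equation}

To check Eq.~(\ref{trunc}), consider $\sum_{m=1}^n\sinc(t-m)e^{2\pi\mathrm im\nu}$ for $\gamma n\le t\le(1-\gamma)n$. Up to a factor of modulus one, the terms with $|m-\lfloor t\rfloor|\le\gamma n/2$ form a symmetric Fourier sum of $e^{2\pi\mathrm i(t-\lfloor t\rfloor)\nu}$ on $[-1/2,1/2]$. These functions have uniformly bounded variation, so their Fourier sums are uniformly bounded. The other terms contribute $O(1/\gamma)$. For $|\nu|<1/2$, summation by parts shows that the whole sum differs from $e^{2\pi\mathrm it\nu}$ by $O(1/(\gamma n\cos\pi\nu))$. Dominated convergence with respect to the spectral measure of $Y$ now proves Eq.~(\ref{trunc}).

For interior $k$, put $z_k=\mathbf e_k\cdot\mathbf y-V(kT)$. Its distance from the interval $B=[-\Delta/2,\Delta/2]$ has mean square at most $\alpha_n$. Comparison with the density proportional to $\exp[-\operatorname{dist}(z,B)^2/\eta^2]$ gives, for any $\eta>0$,
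\[
h(\mathbf e_k\cdot\mathbf y\mid\mathbf V)\le h(z_k)\le\log(\Delta+\eta\sqrt\pi)+\alpha_n/\eta^2.
\]
These entropies are thus at most $\log\Delta+o(1)$, uniformly in $k$.

The matrix $\mathrm{Id}-\sum_{k\ \mathrm{interior}}c_k\mathbf e_k\mathbf e_k^{\mathsf T}$ lies between $0$ and $\mathrm{Id}$. We complete the decomposition of the identity with its orthonormal eigenvectors $\mathbf e'_l$, weighted by the eigenvalues $c'_l$. Their total weight is $c'=2\gamma n+o(n)$. The Gaussian bound and Jensen's inequality give
\[
\sum_lc'_l\,h(\mathbf e'_l\cdot\mathbf y\mid\mathbf V)\le\frac{c'}2\log\frac{2\pi e\,n\av{Y(0)^2}}{c'}.
\]
Applying Eq.~(\ref{BL}) to the conditional laws of $\mathbf y$ given $\mathbf V$, we find
\[
\limsup_{n\to\infty}\frac{h(\mathbf y\mid\mathbf V)}n\le(1-2\gamma)\log\Delta+\gamma\log\frac{\pi e\av{Y(0)^2}}\gamma .
\]
The right side tends to $\log\Delta$ as $\gamma\to0$. Since $H(\mathbf V)\ge h(\mathbf y)-h(\mathbf y\mid\mathbf V)$ and $H(\mathbf V)/n\to H_T(V)$, Eq.~(\ref{entbound}) follows.

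\begin{thebibliography}{99}

\bibitem{schafer} R. W. Schafer, L. R. Rabiner, A digital signal processing approach to interpolation, Proc. IEEE 61 (1973) 692--702.

\bibitem{LB1} M. Lanucara, R. Borghi, Resampling of band-limited Gaussian random signals with flat power spectrum, available through 1-bit quantized samples, IEEE Trans. Signal Process. 55 (2007).

\bibitem{LB2} M. Lanucara, R. Borghi, Resampling and requantization of band-limited Gaussian stochastic signals with flat power spectrum, arXiv:0803.1945 (2008).

\bibitem{kipnis} A. Kipnis, Y. C. Eldar, A. J. Goldsmith, Fundamental distortion limits of analog-to-digital compression, arXiv:1601.06421 (2016).

\bibitem{martinez} P. Mart\'inez-Nuevo, A. V. Oppenheim, Lattice functions for the analysis of analog-to-digital conversion, arXiv:1802.04634 (2018).

\bibitem{haim} R. Haim, A. Shocher, Your codec, your generator: idempotent generative compression without retraining, arXiv:2611.31520 (2026).

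\bibitem{willems} F. M. J. Willems, T. Kalker, Semantic compaction, transmission, and compression codes, in: Proc. IEEE International Symposium on Information Theory, 2005.

\bibitem{rudolph} D. Rudolph, A two-valued step coding for ergodic flows, Math. Z. 150 (1976) 201--220.

\bibitem{burguet} D. Burguet, Symbolic extensions and uniform generators for topological regular flows, arXiv:1812.04285 (2018).

\bibitem{cover} T. M. Cover, J. A. Thomas, Elements of Information Theory, 2nd ed., Wiley, 2006.

\bibitem{ww} N. Wiener, A. Wintner, Harmonic analysis and ergodic theory, Amer. J. Math. 63 (1941) 415--426.

\bibitem{gish} H. Gish, J. N. Pierce, Asymptotically efficient quantizing, IEEE Trans. Inform. Theory 14 (1968) 676--683.

\bibitem{chen} W.-K. Chen, N. Dafnis, G. Paouris, Improved H\"older and reverse H\"older inequalities for Gaussian random vectors, Adv. Math. 280 (2015) 643--689; arXiv:1306.2410.

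\bibitem{max} J. Max, Quantizing for minimum distortion, IRE Trans. Inform. Theory 6 (1960) 7--12.

\bibitem{janson} S. Janson, Gaussian Hilbert Spaces, Cambridge University Press, 1997.

\bibitem{slutsky} K. Slutsky, Regular cross sections of Borel flows, arXiv:1507.02252 (2015).

\bibitem{ball} K. Ball, Volumes of sections of cubes and related problems, in: Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1376, Springer, 1989, pp. 251--260.

\bibitem{carlen} E. A. Carlen, D. Cordero-Erausquin, Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities, Geom. Funct. Anal. 19 (2009) 373--405; arXiv:0710.0870.

\end{thebibliography}

\end{document}
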